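# Identification of Hammerstein nonlinearities under an arbitrary input distribution: a fast binary-grid algorithm and a threshold for pointwise optimality

Claude

*Autonomous unpublished manuscript*

Abstract— **A two-phase algorithm is given for recovering a Hammerstein nonlinearity of $d$ bounded variables and known Hölder exponent $s$ from $N$ measurements. In exact real arithmetic, the first phase takes $\mathcal O(N)$ operations if $s>d/2$ and $N\log^{\mathcal O(1)}N$ otherwise. The second takes $\mathcal O(\log N)$ per evaluation point. The inputs are i.i.d., with an arbitrary unknown distribution. Suppose that $s\le1$ or $s>(d-1)/2$, which covers every $s$ when $d\le3$. Then the mean square error at every point is within a constant factor of the minimax risk for that distribution, and the factor does not depend on the distribution. The comparison assumes Gaussian white noise and stable dynamics with nonzero leading coefficient and gain. If $1<s<(d-1)/2$, every estimate loses a power of $N$ for some distribution, even without dynamics. For memoryless systems with fixed inputs, the algorithm is minimax within a constant factor for every design and all $s$ and $d$.**

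## I. INTRODUCTION AND PRELIMINARIES

An identification algorithm for randomly placed inputs has to meet two demands: (*i*) it should run as fast as a wavelet transform on a regular grid, and (*ii*) it should extract all the accuracy that the inputs allow. Śliwiński and Hasiewicz [1] met the first demand for scalar inputs. They compute coefficients from unsorted data in $\mathcal O(N)$ operations and evaluate the estimate in $\mathcal O(\log N)$. Their rate is optimal where the input has a positive density as smooth as the nonlinearity. Other fast methods adapt the wavelets to the design [2], [3], interpolate from a regular grid [4], or update a series estimate recursively [5].

Inputs can, however, cluster, leave gaps, or lie close to a curve. The attainable accuracy then changes from point to point, and the classical rate [6] no longer describes it. Explicit optimal procedures are known for regularly varying univariate designs [7] and for Lipschitz functions [8], [9]. For a general fixed design, a nearly minimax linear estimate can be found by solving a separate convex program at each evaluation point [10], [11], [12]. Fefferman and Klartag [13] fit smooth functions to arbitrary point sets in nearly linear time, but they work with deterministic tolerances and do not average out random noise.

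We ask whether one fast algorithm can be optimal *for every input distribution and at every point*, without knowing that distribution. For a known exponent $s$, and under the assumptions below, it can if $s\le1$ or $s>(d-1)/2$ (Theorem 3). If $1<s<(d-1)/2$, no algorithm can, whatever its cost (Theorem 4). The case $s=(d-1)/2>1$ is left open. For fixed inputs and no dynamics, there is no restriction on $s$ (Theorem 2).

The proof has two main steps. First, we use Fefferman's finiteness theorem [14] to reduce the noisy problem on an arbitrary design to a bounded number of problems on binary grids. Second, we show that the cancellations in nearly optimal weights can be confined to a set of dimension arbitrarily close to $d-1$. This produces the threshold.

**Hammerstein system.** We consider
$$y_k=\sum_{i\ge0}\lambda_i m(x_{k-i})+z_k=\mu(x_k)+\xi_k+z_k, \tag{1}$$
where $\mu=\lambda_0m+Em(x_1)\sum_{i\ge1}\lambda_i$ and $\xi_k=\sum_{i\ge1}\lambda_i[m(x_{k-i})-Em(x_1)]$. As in [1], the function to be identified is $\mu$. The system is *memoryless* if $\lambda_0=1$ and all other $\lambda_i$ vanish.

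Put $r=\lceil s\rceil-1$, and measure distances in the maximum norm. Let $\|F\|_s$ be the least common bound, on $\mathbb R^d$, for the derivatives of $F$ of orders $0,\dots,r$ and the $(s-r)$-Hölder constants of those of order $r$. We assume that:

1. The inputs $x_k$, $k\in\mathbb Z$, are i.i.d. with an arbitrary law $\nu$ on $[0,1]^d$.
2. $\|m\|_s\le1$ for a known $s>0$.
3. $\Lambda=\sum_i|\lambda_i|<\infty$.
4. The noise is centered and independent of the input, and $(z_1,\dots,z_N)$ has covariance matrix at most $\sigma^2I$.

The algorithm receives only $s$ and the pairs $(x_k,y_k)$, $1\le k\le N$, where $N\ge4$. Unless stated otherwise, the positive constants $c,C$ depend only on $s$ and $d$.

**The reference accuracy.** Let $\Pi$ be the space of polynomials of degree at most $r$, let $q=\dim\Pi$, and let $T_xF\in\Pi$ be the Taylor polynomial of $F$ at $x$. For a finite measure $\omega$ on $[0,1]^d$, write $\|\cdot\|_\omega$ for the norm of $L^2(\omega)$. For $x\in[0,1]^d$ and $\ell\in\Pi^*$, define
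$$\Gamma(x,\omega)=\{T_xF:\|F\|_s\le1,\ \|F\|_\omega\le1\},\qquad \varrho(\ell;x,\omega)=\sup_{P\in\Gamma(x,\omega)}\ell(P).$$
We write $\varrho_\beta(x,\omega)$ when $\ell(P)=\partial^\beta P(x)$, $|\beta|\le r$. This is the modulus of continuity used in [10]. The Hahn–Banach theorem, applied to the diagonal of $C^s\times L^2(\omega)$ with the maximum norm, gives
$$\varrho(\ell;x,\omega)=\min_{w\in L^2(\omega)}\Big\{\sup_{\|F\|_s\le1}\Big|\ell(T_xF)-\int wF\,d\omega\Big|+\|w\|_\omega\Big\}. \tag{2}$$

The two measures of interest are $\omega_N=\sum_{k=1}^N\delta_{x_k}$ and its mean $N\nu$. Let
$$R_\beta(x,\nu)=\inf_{\tilde\mu}\sup_{\|m\|_s\le1}E\big(\tilde\mu-\partial^\beta\mu(x)\big)^2,$$
where the estimate $\tilde\mu$ may use full knowledge of $\nu$, the dynamics and the noise law. The following lemma is of a standard type.

*Lemma 1:* Let the $z_k$ be i.i.d. $\mathcal N(0,\sigma^2)$, with $\sigma>0$.

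(a) If $\lambda_0\ne0$ and $\sum_i\lambda_i\ne0$, then $R_\beta(x,\nu)\ge c'\varrho_\beta^2(x,N\nu)$, where $c'>0$ depends only on $\sigma$ and $\{\lambda_i\}$.

(b) For the memoryless system with $\sigma=1$, we have $R_\beta(x,\nu)\le2\varrho_\beta^2(x,N\nu)$. If its inputs are instead fixed, its minimax risk is at least $c\varrho_\beta^2(x,\omega_N)$.

*Proof:* See Appendix. ∎

## II. THE COMPUTATIONAL ALGORITHM

**Construction.** Let $k^\#=k^\#(r,d)$ be the finiteness constant of Fefferman's theorem, stated in the Appendix. Fix an odd integer $J>d(k^\#)^2$. For $0\le j<J$, *grid $j$* consists of the root cube $[-j/J,\,2-j/J)^d$ and all cubes obtained from it by repeated halving. Shifts of this kind come from [15]. A cube $Q$ has side $h_Q$ and center $c_Q$. Set
$$H=\Big\lceil\frac{\log_2N}{2s}\Big\rceil. \tag{3}$$
For a measure $\omega$ of mass $N$, form *tree $j$* by starting at the root and splitting every cube that has positive mass and side greater than $2^{-H}$. The algorithm uses $\omega=\omega_N$.

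Each cube determines a norm on $\Pi$ and its dual norm:
$$|P|_Q=\max_{|\beta|\le r}h_Q^{|\beta|-s}|\partial^\beta P(c_Q)|,\qquad |\ell|_Q^*=\sum_{|\beta|\le r}|\ell(e_{Q\beta})|,$$
where $e_{Q\beta}(t)=h_Q^{s-|\beta|}(t-c_Q)^\beta/\beta!$.

A weight $w\in L^2(\omega)$ has local moments $\theta_Q\in\Pi^*$, given by $\theta_Q(P)=\int_QwP\,d\omega$. For a leaf $X$, put
$$B_X(\ell,w)=\sum_{Q\supseteq X}|\ell-\theta_Q|_Q^*+\sum_{Q\not\supseteq X}|\theta_Q|_Q^*,\qquad
\Phi_X(\ell)=\min_w\big\{B_X(\ell,w)+\|w\|_\omega^2\big\}. \tag{4}$$
The sums run over the tree. The first term of $\Phi_X$ controls bias and the second controls variance.

All the functions $\Phi_X$ can be obtained in one upward and one downward sweep, as in multiscale Kalman smoothing [16]. Write
$$(\Psi\,\square\,\Psi')(\ell)=\min_{\ell'}\{\Psi(\ell')+\Psi'(\ell-\ell')\}.$$
On a leaf $Q$, let $L_Q(\ell)$ be the least value of $\|w\|_\omega^2$ subject to $\theta_Q=\ell$, and $+\infty$ if no such $w$ exists. With $R,R'$ ranging over the children of $Q$, define
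$$\begin{aligned}
L_Q&=\mathop{\square}_R U_R\quad(Q\text{ not a leaf}),&U_Q&=L_Q+|\cdot|_Q^*,\\
D_{\rm root}&=|\cdot|^*_{\rm root},&D_R&=\Big(D_Q\,\square\mathop{\square}_{R'\ne R}U_{R'}\Big)+|\cdot|_R^*.
\end{aligned} \tag{5}$$
Since $\theta_Q=\sum_R\theta_R$ and $\ell-\theta_R=(\ell-\theta_Q)+\sum_{R'\ne R}\theta_{R'}$, we have
$$\Phi_X=D_X\,\square\,L_X. \tag{6}$$

**Calculations.** Each function in (5)–(6) is represented approximately by a *table*. This is a finite list of entries $(\ell,b,Y)$, where $\ell$ is an argument, $b$ is a cost, and the label $Y$ is a weighted sum of outputs. Tables always contain zero and are closed under $(\ell,b,Y)\mapsto(-\ell,b,-Y)$.

The *hull* of a table is the convex hull of its pairs $(\ell,b)$. A point of the hull is labeled by writing it as a convex combination of entries and combining their labels in the same way. All choices follow fixed rules that ignore the labels. A *maximal basis* of a finite set of vectors is a basis of its span, chosen from the set, with the largest absolute determinant. By Cramer's rule, all vectors of the set have coordinates in $[-1,1]$ in this basis.

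Put $\varepsilon=1/(2H)$ and $\eta=c_02^{-dH}$, where $c_0$ is a sufficiently small constant. Let $\tau_i=(1-\varepsilon)^i$ for $0\le i\le I$, where $I$ is the first index with $\tau_I\le\eta$. We use three operations.

- *Convolution.* Form all sums of one entry from each of two tables.
- *Adding $|\cdot|_Q^*$.* This norm is linear on each of $2^q$ orthants. Intersect the hull with each orthant, take the vertices, and replace $b$ by $b+|\ell|^*_Q$.
- *Thinning* (*cf.* [17]). For each $i$, take the vertices of the part of the hull where $b\le\tau_i$. Express their $\ell$-components in a maximal basis, and retain one vertex from each occupied coordinate cell of side $\varepsilon/q$.

Thinning follows every use of the other two operations.

The table of $D_{\rm root}$ consists of zero and the entries $(\ell,1,0)$, where $\ell$ is a vertex of the unit ball of $|\cdot|^*_{\rm root}$. On a leaf $Q$, choose an orthonormal basis of the image of $\Pi$ in $L^2(Q,\omega_N)$. Each basis polynomial $\pi$ gives the table
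$$\Big(\tau\ell_\pi,\ \tau^2,\ \tau\sum_{x_k\in Q}\pi(x_k)y_k\Big),\qquad \tau\in\{0,\pm\tau_0,\dots,\pm\tau_I\}, \tag{7}$$
where $\ell_\pi(P)=\int_Q\pi P\,d\omega_N$. The convolution of these tables represents $L_Q$. An empty leaf has the table $\{0\}$.

The two phases are as follows.

1. In each tree, carry out (5)–(6) on tables. At every leaf $X$, store $q$ pairs $(\ell,Y)$ from the table of $\Phi_X$ whose $\ell$-components form a maximal basis.
2. Given $x$, collect the $Jq$ pairs $(\ell_i,Y_i)$ stored at the $J$ leaves containing $x$. Compute
$$\hat P=\arg\min_{P\in\Pi}\sum_i(Y_i-\ell_i(P))^2,\qquad \hat\mu_\beta(x)=\partial^\beta\hat P(x). \tag{8}$$

The second phase also returns the error indicator
$$\hat\varrho_\beta(x)=\max\Big\{\partial^\beta P(x):\sum_i\ell_i(P)^2\le1\Big\}.$$

**Accuracy.** In the next two theorems, $x\in[0,1]^d$ and $|\beta|\le r$ are arbitrary. In particular, $x$ need not belong to the support of the input.

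*Theorem 2 (fixed inputs):* Let $s>0$ and $d\ge1$. For any $x_1,\dots,x_N\in[0,1]^d$, repetitions allowed,
$$c\varrho_\beta(x,\omega_N)\le\hat\varrho_\beta(x)\le C\varrho_\beta(x,\omega_N). \tag{9}$$
For the memoryless system with these inputs, under assumptions 2 and 4 with $\sigma=1$,
$$E\big(\hat\mu_\beta(x)-\partial^\beta m(x)\big)^2\le C\varrho^2_\beta(x,\omega_N).$$
For standard Gaussian white noise, this is within a constant factor of the minimax risk for that design and that point.

*Theorem 3 (unknown input law):* Let $s\le1$ or $s>(d-1)/2$. Under assumptions 1–4,
$$E\big(\hat\mu_\beta(x)-\partial^\beta\mu(x)\big)^2\le C(\Lambda^2+\sigma^2)\,\varrho_\beta^2(x,N\nu). \tag{10}$$
If, in addition, the noise is Gaussian and white with variance $\sigma^2>0$, $\lambda_0\ne0$ and $\sum_i\lambda_i\ne0$, then
$$\sup_{\|m\|_s\le1}E\big(\hat\mu_\beta(x)-\partial^\beta\mu(x)\big)^2\le C'R_\beta(x,\nu),$$
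where $C'$ does not depend on $\nu$, $x$ or $N$.

*Theorem 4 (below the threshold):* Let $1<s<(d-1)/2$, and consider the memoryless system with standard Gaussian white noise. For all sufficiently large $N$ and every estimate $\tilde\mu$ based on the data alone, there is an input law $\nu$ such that
$$\sup_{\|m\|_s\le1}E(\tilde\mu-m(0))^2\ge N^{c}R_0(0,\nu).$$

*Proofs:* See Appendix. ∎

*Remark 1:* The point $x$ affects only which stored pairs are used. No bandwidth is selected, and the rule (3) involves no property of the input law.

**Computational complexity.** We count exact arithmetic operations, comparisons, square roots and integer parts at unit cost. Since $I=\mathcal O(H^2)$, a thinned table has $\mathcal O(H^{q+2})$ entries. Hulls lie in the fixed dimension $q+1$, so exhaustive search performs each table operation in $H^{\mathcal O(1)}$ steps. Each tree has $\mathcal O(\min\{2^{dH},NH\})$ nodes, and each node requires a bounded number of table operations.

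The data enter only through the sums of $x_k^\alpha$, $|\alpha|\le2r$, and $x_k^\alpha y_k$, $|\alpha|\le r$, over the leaves. If $s>d/2$, these sums are accumulated in arrays, in one pass and without sorting. The first phase then costs
$$\mathcal O(N)+N^{d/(2s)}\log^{\mathcal O(1)}N=\mathcal O(N).$$
Otherwise, each input is placed by descending the trees, and the cost is $N\log^{\mathcal O(1)}N$. The second phase descends $J$ trees and solves a system of fixed size, in $\mathcal O(\log N)$ operations.

## III. EXAMPLES

We evaluate the bounds in two cases with $d=1$.

- *A rough density.* Suppose that $\nu$ dominates a positive multiple of Lebesgue measure near $x$. Taylor's formula and the equivalence of norms on $\Pi$ give $\varrho_0(x,N\nu)=\mathcal O(h^s+(Nh)^{-1/2})$ for small $h$. Thus (10) recovers the classical rate $N^{-s/(2s+1)}$. The exponent of the density, which limits the bound in [1], does not appear.

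- *Three clusters.* Take the memoryless system with $s=2$, and put $h=N^{-1/6}$. Place $N/3$ inputs at each of $x-h$, $x+h^2$ and $x+h$. If $\|F\|_s\le1$ and $\|F\|_{\omega_N}\le1$, the outer clusters force $|F'|\le Ch$ between them. Hence $|F(x)|\le C(N^{-1/2}+h^3)$, and our error is $\mathcal O(N^{-1/2})$. An unweighted local linear fit on a window centered at $x$ has worst-case error at least $cN^{-1/3}$, whatever the width. Indeed, a narrow window cannot detect $m(t)=c(t-x-h^2)$, and a wide one has bias of order $h^2$ for $m(t)=c(t-x)^2$.

## IV. FINAL REMARKS

For scalar inputs and $s>1/2$, the orders of complexity in [1] are compatible with pointwise minimax accuracy under every input law on the interval. With up to three inputs, knowing the law never improves the minimax risk by more than a constant factor, under the conditions of Theorem 3. With four or more, it can improve it by a power of $N$.

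The constants inherited from [14] are very large, and the exponent of $\log N$ grows with $q$. The results therefore establish orders of accuracy and complexity, and we make no claim about performance at moderate $N$ or in finite precision. We have not treated unknown $s$, or random inputs in the case $s=(d-1)/2>1$.

## APPENDIX – PROOFS

**Proof of Lemma 1.** We use the usual two-point bound. If two data laws have Kullback–Leibler divergence at most $K$ and their targets differ by $2\Delta$, every estimate has mean square error at least $\Delta^2e^{-K}/4$ under one of them.

For (a), take $m=\pm F$ with $\|F\|_s\le1$ and $\|F\|_{N\nu}\le1$. Even if all past inputs are revealed, the divergence is at most
$$\frac2{\sigma^2}\sum_{k=1}^NE\Big(\sum_i\lambda_iF(x_{k-i})\Big)^2\le\frac{2\Lambda^2}{\sigma^2}.$$
The targets are $\pm(\lambda_0\partial^\beta F(x)+\zeta)$, where $\zeta=0$ if $\beta\ne0$, and $|\zeta|\le\Lambda N^{-1/2}$ if $\beta=0$. This proves (a) unless $\beta=0$ and $|\lambda_0|\varrho_0\le2\Lambda N^{-1/2}$. In that case take $F\equiv N^{-1/2}$, whose targets are $\pm N^{-1/2}\sum_i\lambda_i$.

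For (b), let $w$ attain (2) for $\omega=N\nu$. The estimate $\sum_kw(x_k)y_k$ has mean $\int wm\,d\omega$ and variance at most $2\|w\|_\omega^2$, so its risk is at most $2\varrho_\beta^2$. For fixed inputs, apply the two-point bound to $\pm F$ with $\|F\|_{\omega_N}\le1$. ∎

**Reduction to binary grids.** Let $\omega$ be any measure of mass $N$ on $[0,1]^d$. Given polynomials $u_Q$ on the nodes of tree $j$, put $P_Q=\sum_{R\supseteq Q}u_R$, and let $G_u$ equal $P_Q$ on each leaf $Q$. For the leaf $X$ containing $x$, define the symmetric convex body
$$\Gamma_j=\{P_X:\ \max_Q|u_Q|_Q\le1,\ \|G_u\|_\omega\le1\}.$$
We have the identity
$$\ell(P_X)-\int wG_u\,d\omega=\sum_Q\big(\mathbf 1_{Q\supseteq X}\,\ell-\theta_Q\big)(u_Q). \tag{11}$$
The duality used for (2) therefore gives
$$\max_{P\in\Gamma_j}\ell(P)=\min_w\{B_X(\ell,w)+\|w\|_\omega\}. \tag{12}$$

If $\|F\|_s\le1$, choose $P_X=T_xF$ and $P_Q=T_{c_Q}F$ for $Q\ne X$. Taylor's formula gives $|u_Q|_Q\le C$ and, by (3), $\|F-G_u\|_\omega\le C2^{-Hs}\sqrt N\le C$. Thus (11) yields
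$$\Big|\ell(T_xF)-\int wF\,d\omega\Big|\le C\big(B_X(\ell,w)+\|w\|_\omega\big). \tag{13}$$

For the converse direction we use the following case of the main theorem of [14]. It corresponds to the Whitney convex sets $\{0\}$ and $\{P:|P(t)|\le g(t)\}$.

*Fefferman's theorem:* There are constants $k^\#$ and $C$, depending only on $r$ and $d$, with the following property. Let $x\in E\subset\mathbb R^d$, $P\in\Pi$, $A>0$ and $g:E\to[0,\infty)$. Suppose that every $S\subset E$ with at most $k^\#$ points carries polynomials $P^t\in\Pi$, $t\in S$, such that

- $P^x=P$ if $x\in S$, and $|P^t(t)|\le g(t)$ for $t\ne x$;
- $|\partial^\beta P^t(t)|\le A$ and $|\partial^\beta(P^t-P^{t'})(t')|\le A|t-t'|^{s-|\beta|}$ for $t,t'\in S$ and $|\beta|\le r$.

Then some $F$ satisfies $\|F\|_s\le CA$, $T_xF=P$, and $|F|\le Cg$ on $E\setminus\{x\}$.

*Lemma 5:* $\bigcap_j\Gamma_j\subset C\,\Gamma(x,\omega)$.

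*Proof:* Call a grid *good* for distinct $t,t'\in[0,1]^d$ if they lie in a common cube of side at most $2J|t-t'|$. If $|t-t'|\ge1/J$, every grid is good. Otherwise, take the largest $n\ge0$ with $|t-t'|<2^{-n}/J$. Since $J$ is odd, in each coordinate the boundaries of cubes of side $2^{-n}$ from the $J$ grids are distinct and spaced $2^{-n}/J$ apart. At most $d$ grids therefore separate $t$ and $t'$ at this scale, and the others are good. By the choice of $J$, any set $S$ of at most $k^\#$ points has a grid that is good for all its pairs.

Let $P\in\bigcap_j\Gamma_j$, let $u^j$ witness its membership in $\Gamma_j$, and put $g=\max_j|G_{u^j}|$. Then $\|g\|_\omega\le\sqrt J$. Given $S$, choose a good grid $j$, and let $P^t$ be the polynomial that $u^j$ assigns to the leaf containing $t$. The first condition of Fefferman's theorem holds, and summation over the ancestors gives $|\partial^\beta P^t(t)|\le C$.

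Let $Q$ be the common cube of a pair $t,t'$. If $Q$ lies in a leaf, then $P^t=P^{t'}$. Otherwise, $P^t-P^{t'}$ is a sum of terms $\pm u^j_R$ with $R\subset Q$, at most two per level. Since $|u|_Q\le C(h_R/h_Q)^{s-r}|u|_R$ and $s>r$, we get $|P^t-P^{t'}|_Q\le C$. This gives the second condition with $A=C$.

Apply the theorem with $E=[0,1]^d$. As $|F(x)|=|P(x)|=g(x)$, the resulting function satisfies $|F|\le Cg$ on all of $E$. Hence $\|F\|_\omega\le C$. ∎

**Accuracy of the tables.**

*Lemma 6:* The pairs $(\ell_i,Y_i)$ stored at a leaf $X$ have two properties.

(a) $Y_i=\sum_kw_i(x_k)y_k$, where $w_i$ is determined by $\omega_N$ and $B_X(\ell_i,w_i)+\|w_i\|^2_{\omega_N}\le1$.

(b) Every $\ell$ with $\Phi_X(\ell)\le1/2$ is a linear combination of the $\ell_i$ with coefficients bounded by $C$.

*Proof:* Each function in (5)–(6) is a minimum over $w$ of a cost that is jointly convex in its argument and $w$. The weight is supported in $Q$ for $L_Q$ and $U_Q$, and outside $Q$ for $D_Q$.

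By induction, every entry $(\ell,b,Y)$ has a weight of cost at most $b$ with $Y=\sum_kw(x_k)y_k$. This holds for the starting tables, and convex combinations and the addition of a norm preserve it. Convolution preserves it because the weights being added are orthogonal. All costs after thinning are at most one, which proves (a).

Call a table *$(n,e)$-accurate* for $\Psi$ if, whenever $\Psi(\ell)+e\le1$, its hull contains a point $((1-\varepsilon)^n\ell,b)$ with $b\le\Psi(\ell)+e$. Since the hull contains zero, $n$ may always be increased.

The table of $D_{\rm root}$ is $(0,0)$-accurate. The table (7) is $(1,\eta)$-accurate for the function that equals $\tau^2$ at $\tau\ell_\pi$ and $+\infty$ off that line. Convolution turns accuracies $(n,e)$ and $(n',e')$ into $(\max\{n,n'\},e+e')$. Adding a norm preserves accuracy.

For thinning, let $K_i$ be the projection onto $\Pi^*$ of the part of the hull where $b\le\tau_i$. Let $K_i'$ be the convex hull of the retained $\ell$-components. Two vectors in one coordinate cell differ by an element of $\varepsilon K_i$. Thus $K_i\subset K_i'+\varepsilon K_i$, and comparison of support functions gives $(1-\varepsilon)K_i\subset K_i'$.

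Given a hull point $(\ell,b)$ with $b\le1$, take the largest $\tau_i\le b$, or $\tau_I$ if there is none. Then $(1-\varepsilon)\ell\in K_i$ and $\tau_i\le b+\eta$. So thinning turns $(n,e)$ into $(n+2,e+\eta)$.

The expression for $\Phi_X$ has depth at most $CH$ and involves at most $C2^{dH}$ operations. For small $c_0$, its table is therefore $(CH,1/2)$-accurate, and $(1-\varepsilon)^{CH}\ge c$. As $\Phi_X\le1/2$ near zero, the entries span $\Pi^*$. The coordinate bound for a maximal basis now gives (b). ∎

**Proof of Theorem 2.** Suppose that $\sum_i\ell_i(P)^2\le1$, and fix $j$. If $\ell\le1/2$ on $\Gamma_j$, then (12) gives $\Phi_X(\ell)\le1/2$, so $|\ell(P)|\le C$ by Lemma 6(b). By separation, $P\in C\Gamma_j$. Lemma 5 gives the upper bound in (9).

By (13) and Lemma 6(a),
$$\Big|\ell_i(T_xF)-\sum_kw_i(x_k)F(x_k)\Big|\le C\|F\|_s,\qquad \sum_kw_i(x_k)^2\le1. \tag{14}$$
Hence $|\ell_i|\le C$ on $\Gamma(x,\omega_N)$, which gives the lower bound in (9).

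The least squares fit (8) is an orthogonal projection in $\mathbb R^{Jq}$, so
$$\big(\hat\mu_\beta(x)-\partial^\beta\mu(x)\big)^2\le\hat\varrho_\beta^2(x)\sum_i\big(Y_i-\ell_i(T_x\mu)\big)^2. \tag{15}$$
In the memoryless case, (14) bounds the expectation of the last sum by $C$. Lemma 1(b) completes the proof. ∎

**From the input law to the sample.**

*Lemma 7:* If $s\le1$ or $s>(d-1)/2$, then for all $\nu$, $x$, $\ell$ and $N\ge2$,
$$E\varrho^2(\ell;x,\omega_N)\le C\varrho^2(\ell;x,N\nu).$$

*Proof:* Put $\omega=N\nu$. By Lemma 5 and the formula for the support function of an intersection, we can write $\ell=\sum_j\ell^j$ with
$$\sum_j\max_{\Gamma_j}\ell^j\le C\varrho(\ell;x,\omega).$$
Since $\varrho$ is subadditive in $\ell$, by (12) it is enough to work in one grid, assume $B_X(\ell,w)+\|w\|_\omega\le b$, and prove $E\varrho^2(\ell;x,\omega_N)\le Cb^2$.

At any level of side $h$, we have $\sum_Q|\theta_Q|_Q^*\le Ch^s\sqrt N\|w\|_\omega$. Using this below the level (3), we obtain a bound over the whole infinite grid:
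$$\sum_{Q\not\ni x}|\theta_Q|_Q^*\le Cb. \tag{16}$$

*Step 1: averages determine polynomials.* Divide a cube $Q$ into $a^d$ equal subcubes, where $a$ is a power of two. The zero set of a nonzero $P\in\Pi$ meets at most $Ca^{d-1}$ of their closures, with $C$ independent of $a$. This follows from [18], by which the points of a unit cube within distance $\delta\le1$ of such a zero set have volume at most $C\delta$.

Let $M=\lfloor Ca^{d-1}\rfloor+1$, or $M=1$ if $r=0$. By the hypothesis on $s$, we can fix $a$ so large that $M\le a^d$ and
$$a^{-s}\sqrt{M+1}\le1/2. \tag{17}$$
Write $\langle f\rangle_S$ for the $\omega$-average of $f$ over $S$. For any $M$ distinct subcubes $S_i$ of positive mass,
$$\sup_Q|P|\le C\max_i|\langle P\rangle_{S_i}|,\qquad P\in\Pi. \tag{18}$$
Indeed, each average is a value of $P$ on the closure of $S_i$. If (18) failed for every $C$, rescaling and compactness would give a nonzero polynomial with zeros in $M$ closed subcubes.

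*Step 2: moving the weight.* Keep the root. Among the $a^d$ subcubes of each kept cube, call the $M$ of largest mass *heavy*. Keep these and the one containing $x$, if there is one, and *drop* the others. Continue indefinitely. Generation $n$ has at most $(M+1)^n$ kept cubes. The dropped cubes are disjoint and do not contain $x$.

For a dropped cube $R$ of positive mass, let $n_R=\sup\{\theta_R(P):\sup_R|P|\le1\}$. Then
$$h_R^sn_R\le C|\theta_R|_R^*,\qquad n_R\le\omega(R)^{1/2}\|w\mathbf 1_R\|_\omega. \tag{19}$$
Let $S$ range over the heavy siblings of $R$. By (18) and the Hahn–Banach theorem, $\theta_R=\sum_Sc_{RS}\langle\cdot\rangle_S$ on $\Pi$, with $\sum_S|c_{RS}|\le Cn_R$. Define
$$w_R=\sum_S\frac{c_{RS}}{\omega(S)}\mathbf 1_S,\qquad \tilde w=w+\sum_R(w_R-w\mathbf 1_R).$$

*Step 3: the norm of $\tilde w$.* For heavy $S$, let $\alpha_S$ be the total mass of its dropped siblings, and put $\alpha_S=0$ otherwise. Heaviness and disjointness give, for every cube $S_0$ of the $a$-adic grid,
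$$\sum_{S\subseteq S_0}\alpha_S\le(a^d+M)\,\omega(S_0).$$
The dyadic Carleson embedding theorem, a consequence of Doob's inequality valid for any measure, then gives
$$\sum_S\alpha_S\langle f\rangle_S^2\le4(a^d+M)\|f\|_\omega^2.$$
For $f\ge0$, (19) and the Cauchy–Schwarz inequality yield
$$\int f\sum_R|w_R|\,d\omega\le C\|w\|_\omega\Big(\sum_S\alpha_S\langle f\rangle_S^2\Big)^{1/2}\le Cb\|f\|_\omega.$$
Thus $\tilde w$ is well defined and $\|\tilde w\|_\omega\le Cb$.

*Step 4: the bias of $\tilde w$.* Let $\|F\|_s\le1$. Telescoping the Taylor polynomials over the binary descendants of $R$ gives
$$\Big|\int_RwF\,d\omega-\theta_R(T_{c_R}F)\Big|\le C\sum_{Q\subseteq R}|\theta_Q|_Q^*.$$
Also $|\int w_RF\,d\omega-\theta_R(T_{c_R}F)|\le Ch_R^sn_R$. Summing over $R$ and using (13), (16) and (19), we get
$$\Big|\ell(T_xF)-\int\tilde wF\,d\omega\Big|\le Cb. \tag{20}$$

*Step 5: sampling.* Let $\phi=h_R^s$ on each dropped cube $R$, and $\phi=0$ elsewhere. Telescoping over the kept cubes gives
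$$F=\sum_{Q\text{ kept}}u_Q\mathbf 1_Q+F_0,\qquad |u_Q|_Q\le C,\qquad |F_0|\le C\phi.$$
For any $f\in L^2(\omega)$, the variable $\int f\,d(\omega_N-\omega)$ has root mean square at most $\|f\|_\omega$. Expand each $u_Q$ in the basis $e_{Q\beta}$. The contribution of the kept cubes to $\sup_F|\int\tilde wF\,d(\omega_N-\omega)|$ then has root mean square at most
$$C\sum_{Q\text{ kept}}h_Q^s\|\tilde w\mathbf 1_Q\|_\omega\le C\sum_{n\ge0}a^{-ns}(M+1)^{n/2}\|\tilde w\|_\omega\le Cb,$$
by (17).

The contribution of $F_0$ is at most $C\int|\tilde w|\phi\,d(\omega_N+\omega)$. On the dropped cubes, $\tilde w=\sum_Rw_R$ almost everywhere, and $\phi\le h_R^s$ wherever $w_R\ne0$. Hence
$$\int|\tilde w|\phi\,d\omega\le C\sum_Rh_R^sn_R\le Cb.$$
Since $\|\tilde w\phi\|_\omega\le Cb$, this contribution also has root mean square at most $Cb$.

Finally, $E\|\tilde w\|_{\omega_N}^2=\|\tilde w\|_\omega^2$. Insert $\tilde w$ into (2) for the measure $\omega_N$ and use (20). ∎

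**Proof of Theorem 3.** The weights and the system noise depend on the same inputs. We handle this by conditioning on $\omega_N$, given which the order of the inputs is uniformly random.

Let $w$ be one of the weights in (14). Put $v_k=m(x_k)-Em(x_1)$ and $V=\sum_{k=1}^Nv_k$, so that $|v_k|\le2$. We claim that for every lag $i\ge1$,
$$E\Big[\Big(\sum_{k=1}^Nw(x_k)v_{k-i}\Big)^2\,\Big|\,\omega_N\Big]\le C(1+V^2/N). \tag{21}$$

The terms with $k\le i$ involve independent centered variables from before the sample, and their sum has conditional second moment at most 4. Expand the square of the remaining sum. The pairs $k,k'$ with $k'-k\in\{0,\pm i\}$ contribute at most 12.

For every other pair, the indices $k,k',k-i,k'-i$ are distinct, and
$$E[v_{k-i}v_{k'-i}\mid\omega_N,x_k,x_{k'}]=\frac{(V-v_k-v_{k'})^2-\sum_{n\ne k,k'}v_n^2}{(N-2)(N-3)},$$
where $n$ ranges over $1,\dots,N$. This is at most $C(V^2+N)/N^2$ in absolute value. Since $(\sum_k|w(x_k)|)^2\le N$, (21) follows.

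Minkowski's inequality over the lags, together with (9), (14), (15) and $\|\mu\|_s\le\Lambda$, bounds the left side of (10) by
$$C(\Lambda^2+\sigma^2)\,E\big[\varrho_\beta^2(x,\omega_N)(1+V^2/N)\big].$$

Split the sample into two nearly equal parts, with counting measures $\omega',\omega''$ and sums $V',V''$. The modulus decreases when the measure increases. By independence and Lemma 7,
$$E[\varrho_\beta^2(x,\omega_N)V'^2]\le E\varrho_\beta^2(x,\omega'')\,EV'^2\le CN\varrho_\beta^2(x,N\nu/3)\le CN\varrho_\beta^2(x,N\nu).$$
The same holds for $V''$. One more use of Lemma 7 proves (10), and Lemma 1(a) gives the last assertion. ∎

**Proof of Theorem 4.** We correlate the input law with the nonlinearity, as in the lower bounds of [19]. Put $D=d-1$. Since $s<D/2$, we can choose $\kappa\in(0,1/4)$ with $(1/2-\kappa)D/s>1+2\kappa$. Set
$$\delta=N^{\kappa-1/2},\qquad \Delta=N^{-\kappa/d},\qquad G=\lfloor\delta^{-1/s}\rfloor.$$
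Then $G^D/N^{1+2\kappa}\to\infty$ and $G\Delta^2\to\infty$.

Attach a sign $\gamma_u$ to each *site* $u\in\{1/G,\dots,1\}^D$. Under $\nu_\gamma$, the input is $(u,\Delta+\delta e)$, where $u$ is a uniformly chosen site and $e=\pm1$ equals $\gamma_u$ with probability $3/4$.

*Known law.* Let $\|F\|_s\le1$ and $\|F\|_{N\nu_\gamma}\le1$. A fraction at least $c\Delta^{2D}$ of the sites satisfies $|u|\le\Delta^2$. At one of them, for both signs,
$$|F(u,\Delta\pm\delta)|\le CN^{-1/2}\Delta^{-D}=C\delta\Delta.$$
So $|\partial_dF|\le C\Delta$ somewhere between these two points. The derivative $\partial_dF$ is Hölder with exponent $\alpha=\min\{s-1,1\}$. Integrating it down to $(u,0)$ and then moving to the origin gives $|F(0)|\le C\Delta^{1+\alpha}$. By Lemma 1(b),
$$R_0(0,\nu_\gamma)\le C\Delta^{2+2\alpha}\quad\text{for every }\gamma. \tag{22}$$

*Unknown law.* Fix a smooth $\varphi$ supported in $(-1/2,1/2)^D$ with $\varphi(0)=1$, and a smooth compactly supported $\chi$ equal to 1 on $[0,1]$. Define
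$$m_\gamma(t,v)=c_1\chi(v)\Big[v-\Delta-2\delta\sum_u\gamma_u\varphi(G(t-u))\Big].$$
Since $\delta G^s\le1$, we have $\|m_\gamma\|_s\le1$ for a small constant $c_1>0$. Moreover, $m_\gamma(0)=-c_1\Delta$, and $m_\gamma=c_1\delta(e-2\gamma_u)$ at the inputs.

Draw $\gamma$ uniformly, and compare the two mixtures generated by $(\nu_\gamma,m_\gamma)$ and $(\nu_\gamma,0)$. The inputs have the same joint law under both. Given the inputs, the signs $\gamma_u$ are independent, so the conditional divergence is a sum over sites.

At a site visited once, $E[\gamma_u\mid e]=e/2$. The output mean $\vartheta=c_1\delta(e-2\gamma_u)$ is therefore centered. With $\vartheta'$ an independent copy, the contribution of this site is at most its $\chi^2$-divergence, $E\exp(\vartheta\vartheta')-1\le C\delta^4$.

By convexity, a site visited $n\ge2$ times contributes at most $Cn\delta^2$. The expected number of inputs that share a site is at most $N^2/G^D$. The total divergence is thus at most
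$$C\big(N\delta^4+N^2\delta^2/G^D\big)\longrightarrow0.$$

The two-point bound, applied to these mixtures, shows that every estimate has risk at least $c\Delta^2$ for some $\nu_\gamma$ and some $m\in\{0,m_\gamma\}$. By (22), its ratio to $R_0(0,\nu_\gamma)$ is at least $cN^{2\alpha\kappa/d}$. ∎

## REFERENCES

[1] P. Śliwiński and Z. Hasiewicz, "Computational algorithms for wavelet identification of nonlinearities in Hammerstein systems with random inputs," *IEEE Transactions on Signal Processing*, vol. 56, 2008.

[2] V. Delouille, J. Simoens, and R. von Sachs, "Smooth design-adapted wavelets for nonparametric stochastic regression," *Journal of the American Statistical Association*, vol. 99, 2004.

[3] M. Jansen, "Non-equispaced B-spline wavelets," arXiv:1502.01533, 2015.

[4] A. Haris, N. Simon, and A. Shojaie, "Wavelet regression and additive models for irregularly spaced data," arXiv:1903.04631, 2019.

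[5] M. Quan and Z. Lin, "Optimal one-pass nonparametric estimation under memory constraint," arXiv:2208.08668, 2022.

[6] C. J. Stone, "Optimal rates of convergence for nonparametric estimators," *Annals of Statistics*, vol. 8, 1980.

[7] S. Gaïffas, "Convergence rates for pointwise curve estimation with a degenerate design," *Mathematical Methods of Statistics*, vol. 14, 2005.

[8] E. Guerre, "Design adaptive nearest neighbor regression estimation," *Journal of Multivariate Analysis*, vol. 75, 2000.

[9] J. Schmidt-Hieber and P. Zamolodtchikov, "Local convergence rates of the nonparametric least squares estimator with applications to transfer learning," *Bernoulli*, vol. 30, 2024.

[10] D. L. Donoho, "Statistical estimation and optimal recovery," *Annals of Statistics*, vol. 22, 1994.

[11] J. Roll, A. Nazin, and L. Ljung, "Nonlinear system identification via direct weight optimization," *Automatica*, vol. 41, 2005.

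[12] G. Imbens and S. Wager, "Optimized regression discontinuity designs," *Review of Economics and Statistics*, vol. 101, 2019.

[13] C. Fefferman and B. Klartag, "Fitting a $C^m$-smooth function to data," Part I, *Annals of Mathematics*, vol. 169, 2009; Part II, *Revista Matemática Iberoamericana*, vol. 25, 2009.

[14] C. Fefferman, "A generalized sharp Whitney theorem for jets," *Revista Matemática Iberoamericana*, vol. 21, pp. 577–688, 2005.

[15] T. M. Chan, "Approximate nearest neighbor queries revisited," *Discrete & Computational Geometry*, vol. 20, 1998.

[16] K. C. Chou, A. S. Willsky, and A. Benveniste, "Multiscale recursive estimation, data fusion, and regularization," *IEEE Transactions on Automatic Control*, vol. 39, 1994.

[17] P. K. Agarwal, S. Har-Peled, and K. R. Varadarajan, "Approximating extent measures of points," *Journal of the ACM*, vol. 51, 2004.

[18] R. Wongkew, "Volumes of tubular neighbourhoods of real algebraic varieties," *Pacific Journal of Mathematics*, vol. 159, pp. 177–184, 1993.

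[19] J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart, "Semiparametric minimax rates," *Electronic Journal of Statistics*, vol. 3, 2009.
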